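# TWO ROUNDS OF MATRIX CUTS AND EXACT SEMIDEFINITE FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász–Schrijver relaxations $N_+^r(K)$ are usually described as solvable in polynomial time, to any precision, for fixed $r$. It is shown that weak separation is indeed polynomial for $r=1$ and explicitly given polyhedral cones $K$, but that for every fixed $r\ge 2$ it is polynomially equivalent to *exact* semidefinite feasibility. The equivalence holds even if $K$ is the linear relaxation of a 3-CNF formula whose solutions span the whole space. For a cone known only through a weak separation oracle, even the first round cannot be carried out by any algorithm.

The reduction simulates real quadratic equations by clauses, using random bijections between sets of nonintegral size. It also gives 3-CNF formulas that are refuted in one round, while their sum-of-squares refutations of a prescribed fixed degree need doubly exponential coefficients. Weak separation remains polynomial at each fixed level for explicitly given down-monotone polyhedral cones.

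**Key words.** matrix cut, separation oracle, semidefinite feasibility, sum of squares, partition algebra

**AMS subject classifications.** 90C10, 90C22, 68Q17

**0. Introduction.** A relaxation of a 0–1 program is useful to the extent that one can compute with it. Lovász and Schrijver [10] associated with every convex relaxation $K$ two tighter ones, $N(K)$ and $N_+(K)$, the second involving a positive semidefinite matrix. Their Theorem 1.6 states that a weak separation oracle for $K$ yields polynomial time weak separation for both. By iteration one concludes that any fixed number of rounds is tractable. Two kinds of computation must be distinguished here:

—*Weak computation*, in which a small error is tolerated. This is what the ellipsoid method provides [5].

—*Exact computation.* The basic problem is *semidefinite feasibility*: does a given system of rational linear equations have a positive semidefinite solution? To our knowledge this problem is not known to be in NP (see Ramana [16]). The comparison of integers given by arithmetic circuits reduces to it [17], and so do simple stochastic games [1].

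We show that one round of matrix cuts is a computation of the first kind, while two rounds, even approximately, amount to one of the second kind. From a semidefinite program we construct a 3-CNF formula with a full-dimensional 0–1 hull. Over its second relaxation, the maximum of the sum of two specified variables is 2 if the program is feasible and 1 otherwise. The same holds for any prescribed fixed number of further rounds. So the iterated theorem is true for explicitly given polyhedral cones if and only if semidefinite feasibility is in P.

Two further negative results are unconditional. Theorem 1.6 of [10], read without any bound on the encoding length of $K$, fails for two variables. Moreover, for each sufficiently large fixed degree, there are 3-CNF formulas in $n$ variables that $N_+$ refutes in one round, but whose sum-of-squares refutations of that degree have coefficients of magnitude $2^{2^{\Omega(n)}}$. The applications to stable sets in [10] are unaffected, and we include a proof that covers them.

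The closest earlier work concerns the size of sum-of-squares proofs. O'Donnell [12] observed that repeated squaring can force enormous coefficients, so that the usual appeal to the ellipsoid method is incomplete. Raghavendra and Weitz [15] carried this over to 0–1 variables, and Hakoniemi [6] to refutations. Sufficient conditions for tractability are studied in [15], by Gribling, Polak, and Slot [3], and by Mastrolilli [11]. These examples show that certain proofs are too long to write down, which does not exclude computing the value of the relaxation by other means. They also use arithmetic constraints rather than clauses.

We take from [15] the idea of representing a real number by a block of 0–1 variables carrying Grigoriev's knapsack functional [4]. The new step is to equate two such numbers by clauses. For this we use the partition algebra of Martin and Jones (see [7]) at a nonintegral parameter. Interpolation in the size of a set is familiar from Deligne [2], and Potechin [14] uses it for sum-of-squares lower bounds.

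In § 1 we fix notation and dispose of weak oracles. Section 2 contains the simulation of quadratic equations by clauses, and § 3 derives the lower bounds. In § 4 we prove the positive results.

**1. Matrix cuts and oracles.**

**1.a. The cones and their lifted description.** Let $Q=\{x\in\mathbb R^{n+1}: 0\le x_i\le x_0,\ i=1,\dots,n\}$, let $e_0,\dots,e_n$ be the unit vectors, and put $f_i=e_0-e_i$. Throughout, $K\subseteq Q$ is a closed convex cone and $K^*$ is its dual.

The cone $M(K)$ consists of the symmetric matrices $Y$ with $\operatorname{diag}Y=Ye_0$ and $Ye_i,Yf_i\in K$ for $1\le i\le n$. Its positive semidefinite members form $M_+(K)$. Put $N(K)=M(K)e_0$ and $N_+(K)=M_+(K)e_0$. The vectors $Yf_i$ and $Ye_i$ lie on opposite facets of $Q$, which gives [10, Lemma 1.3]:

$$N(K)\subseteq (K\cap\{x_i=0\})+(K\cap\{x_i=x_0\}). \tag{1}$$

To describe the iterate $N_+^r(K)$, consider words $w$ in the letters $u\in\{e_1,f_1,\dots,e_n,f_n\}$. Take vectors $x^w$ for $|w|\le r$ and symmetric matrices $Y^w$ for $|w|<r$, subject to

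$$x^w\in K,\qquad \operatorname{diag}Y^w=Y^we_0=x^w,\qquad Y^wu=x^{wu}, \tag{2}$$

$$Y^w\ \text{is positive semidefinite}. \tag{3}$$

By induction, $N_+^r(K)$ is the set of vectors $x^\emptyset$ occurring in solutions. All entries of a solution of (2) lie between $0$ and $x_0^\emptyset$, so this cone is closed. A nonzero 0–1 vector $v\in K$ gives a 0–1 solution: multiply $v$ and $vv^T$ by the product of the numbers $u^Tv$ over the letters of $w$.

**1.b. Weak separation.** We use the definition in [10]. The input for a cone $C$ consists of a rational vector $x$ and a rational $0<\varepsilon\le1$. One must either assert that $\operatorname{dist}(x,C)\le\varepsilon$, or return a vector $a$ with

$$|a|\ge1,\qquad a^Tx\le\varepsilon,\qquad \operatorname{dist}(a,C^*)\le\varepsilon .$$

A *strong* separation oracle decides membership exactly and returns a strictly separating inequality for each nonmember.

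PROPOSITION 1.1. *No algorithm, whatever its running time, solves weak separation for $N(K)$ or for $N_+(K)$ from an arbitrary weak separation oracle for $K$ alone, even for $n=2$.*

*Proof.* For $0\le\delta\le\frac12$, let $K_\delta$ be the cone over the convex hull of $(0,0)$, $(1,0)$, $(0,1)$, and $(1-\delta,1-\delta)$. Both operators fix $K_0=Q$. For $\delta>0$, (1) shows that $x_1+x_2\le x_0$ on $N(K_\delta)$.

Take $x=(1,\frac34,\frac34)$ and $\varepsilon=\frac1{100}$. The ball of radius $\frac16$ about $x$ lies in $Q$ and misses this halfspace. So the assertion is the only correct answer for $\delta=0$, and it is incorrect for $\delta>0$. Run the algorithm with a strong oracle for $Q$ that returns vectors $e_i$ or $f_i$. The finitely many answers it receives are also legitimate weak answers for $K_\delta$ when $\delta>0$ is small enough. □

The trouble is that $N(K)$ depends on the intersections of $K$ with the facets of $Q$, and these vary discontinuously with $K$. A bound on the encoding length of a polyhedral cone $K$ removes this trouble in the first round. The input to the second round, however, is $N_+(K)$, which is generally not polyhedral.

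For upper bounds we use the following observation.

LEMMA 1.2. *Let $p$ be the point of a closed convex cone $C$ nearest to $x$. Then $|y-p|^2\le|y-x|^2-|p-x|^2$ for all $y\in C$. Weak separation can be solved from any rational $\tilde p$ with $|\tilde p-p|\le\varepsilon^2/(4+4|x|)$.*

*Proof.* We have $p-x\in C^*$ and $(p-x)^Tp=0$. This gives the inequality, and also $(p-x)^Tx\le0$. If $|\tilde p-x|\le\varepsilon/2$, make the assertion. Otherwise return $(2/\varepsilon)(\tilde p-x)$. □

**1.c. Clauses and set-functions.** A *formula* $\psi$ is a conjunction of clauses, each on at most three distinct variables. Represent the literals by $x_i$ and $x_0-x_i$. The cone $K(\psi)\subseteq Q$ is defined by requiring the literals of each clause to sum to at least $x_0$.

Polynomials in 0–1 variables are always reduced to multilinear form, and $\|f\|$ is the sum of the absolute values of the coefficients of $f$. A linear functional $\Lambda$ on these polynomials is the same thing as a set-function. Call it *$r$-positive* if $\Lambda(1)=1$ and $\Lambda(f^2)\ge0$ whenever $\deg f\le r$.

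For a clause $\Gamma$, let $v_\Gamma$ be the indicator function of its violation. An *$r$-solution* of $\psi$ is an $r$-positive functional with

$$\Lambda(v_\Gamma u)=0\qquad(\Gamma\in\psi,\ \deg u\le2r).$$

Up to conventions about degrees, these are the feasible points of the Lasserre relaxation. The next lemma is a form of a comparison due to Laurent [8].

LEMMA 1.3. *If $\Lambda$ is an $(r+3)$-solution of $\psi$, then $(1,\Lambda(x_1),\dots,\Lambda(x_n))\in N_+^r(K(\psi))$.*

*Proof.* Let $v=(1,x_1,\dots,x_n)^T$, and let $m_w$ be the product of the literals corresponding to the word $w$. Put $x^w=\Lambda(m_wv)$ and $Y^w=\Lambda(m_wvv^T)$. The equations in (2) are immediate. Since products of literals are idempotent, (3) holds and $x^w\in Q$.

If $b$ is the sum of the literals of $\Gamma$ minus 1, then $b+v_\Gamma$ is a nonnegative function of at most three variables. Write it as $h^2$ with $\deg h\le3$. Then $\Lambda(m_wb)=\Lambda((m_wh)^2)\ge0$. □

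**2. Sets of nonintegral size.** Two sets have the same size if there is a bijection between them, and being a bijection can be expressed by clauses. We show that, as far as polynomials of low degree can tell, such a bijection still exists when the common size is not an integer. Write $(\tau)_k=\tau(\tau-1)\cdots(\tau-k+1)$.

**2.a. Subsets.** We need a special case of a theorem of Grigoriev [4]; another proof is given in [9].

LEMMA 2.1. *Let $A$ be a set of $2D+4$ variables, and let $\sigma\in[D+1,D+3]$ be real. The functional that assigns $(\sigma)_k/(|A|)_k$ to each monomial of degree $k$ is $D$-positive. It vanishes on $(\sum_{x\in A}x-\sigma)f$ whenever $\deg f<|A|$.*

**2.b. Bijections.** Fix an integer $d\ge1$, a real number $\tau\ge2d$, and 0–1 variables $s_i$ $(i\in I)$ and $t_j$ $(j\in J)$. Put $|s|=\sum s_i$ and $|t|=\sum t_j$. For $M\subseteq I\times J$, define

$$L(M)=\frac1{(\tau)_{|M|}}\prod_{(i,j)\in M}s_it_j$$

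if $M$ is a matching with at most $2d$ pairs, and $L(M)=0$ otherwise. When $s$ and $t$ describe actual sets of size $\tau$ and $|M|\le2d$, this is the probability that a random bijection between them contains $M$.

Write $f\equiv f'$ if

$$f-f'=(|s|-\tau)u+(|t|-\tau)v$$

with multipliers $u,v$ of degree $O(d)$. The constants in this notation are absolute.

LEMMA 2.2. (a) *If $|M|<2d$, then*

$$\sum_jL(M\cup\{(i,j)\})\equiv s_iL(M),\qquad \sum_iL(M\cup\{(i,j)\})\equiv t_jL(M).$$

(b) *There are vectors $H_M$ $(|M|\le d)$, whose entries are polynomials of degree $O(d)$, such that $H_\emptyset=(1,0,\dots,0)^T$ and*

$$H_M^TH_{M'}\equiv L(M\cup M').$$

*All coefficients, including those of the multipliers, are bounded in terms of $d$, $|I|$, $|J|$, and an upper bound on $\tau$.*

*Proof.* (a) Consider the first congruence; the second is symmetric. Its sides are equal if $M$ is not a matching or if $M$ covers $i$. Otherwise the left side is $s_iL(M)(|t|-|M|)/(\tau-|M|)$.

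(b) For $\mathbf i,\mathbf i'\in I^d$, the *pattern* of $(\mathbf i,\mathbf i')$ is the partition of the $2d$ positions into classes of equal entries. For a partition $\pi$, with $|\pi|$ classes, define an $I^d\times I^d$ matrix $X_\pi$. Its $(\mathbf i,\mathbf i')$ entry is $\prod_as_{i_a}s_{i'_a}$ if the pattern is $\pi$, and $0$ otherwise. Define $X'_\pi$ in the same way from $J$ and $t$.

There are polynomials $c_{\pi\rho}^\nu$ of degree at most $d$, independent of $I$, such that

$$X_\pi X_\rho=\sum_\nu c_{\pi\rho}^\nu(|s|)X_\nu. \tag{4}$$

Indeed, fix a 0–1 vector $s$ and two outer tuples in its support, with pattern $\nu$. Classify the middle tuples by the joint pattern of all three. A joint pattern requiring $\ell$ new values is realized in $(|s|-|\nu|)_\ell$ ways.

Let $\mathcal A$ be the real algebra with basis $(x_\pi)$ and structure constants $c_{\pi\rho}^\nu(\tau)$. Let $*$ be the linear map that interchanges the two halves of each pattern. Call $\pi$ *diagonal* if it is the pattern of a pair of equal tuples. Put $\operatorname{tr}x_\pi=(\tau)_{|\pi|}$ for diagonal $\pi$, and $\operatorname{tr}x_\pi=0$ otherwise. Then $\mathcal A$ is associative, the sum of the diagonal $x_\pi$ is its unit, and

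$$(uv)^*=v^*u^*,\qquad \operatorname{tr}(uv)=\operatorname{tr}(vu),\qquad \operatorname{tr}(x_\pi^*x_\rho)=\delta_{\pi\rho}(\tau)_{|\pi|}.$$

To see this, note that each claim is a family of polynomial identities in $\tau$. For every integer $\tau\ge2d$ they hold, because we can take $|I|=\tau$ and $s=\mathbf 1$ and identify $x_\pi$ with the linearly independent matrices $X_\pi$.

Since $\tau\ge2d$, the form $\langle u,v\rangle=\operatorname{tr}(u^*v)$ is an inner product. The elements $b_\pi=x_\pi/\sqrt{(\tau)_{|\pi|}}$ form an orthonormal basis. Consider

$$C=\sum_\pi b_\pi\otimes b_\pi\in\mathcal A\otimes\mathcal A .$$

Clearly $C^*=C$. For $u,v,u',v'\in\mathcal A$ we have

$$\begin{aligned}
\langle u\otimes v,\,C(u'\otimes v')\rangle
&=\sum_\pi\langle uu'^*,b_\pi\rangle\langle vv'^*,b_\pi\rangle\\
&=\operatorname{tr}(u'u^*vv'^*)=\langle u'^*v',\,u^*v\rangle .
\end{aligned} \tag{5}$$

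Thus left multiplication by $C$ is the Gram operator of the linear map $u\otimes v\mapsto u^*v$. It is therefore positive semidefinite, and its square root is a real polynomial in it. Applying this square root to the unit, we obtain a polynomial $B$ in $C$ with $B^*=B$ and $B^2=C$.

Now let $\Phi$ be the linear map sending $x_\pi\otimes x_\rho$ to $X_\pi\otimes X'_\rho$. It takes $*$ to transposition. Since $c(|s|)-c(\tau)$ is divisible by $|s|-\tau$ for every polynomial $c$, (4) and its analogue for $t$ give, entry by entry,

$$\Phi(B)\Phi(B)^T\equiv\Phi(C).$$

A row index $(\mathbf i,\mathbf j)$ determines the set $M=\{(i_a,j_a):1\le a\le d\}$, and every nonempty set of at most $d$ pairs arises in this way. A list of pairs forms a matching exactly when its first and second coordinates have the same pattern. Hence the entry of $\Phi(C)$ in a row for $M$ and a column for $M'$ is $L(M\cup M')$.

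For nonempty $M$, let $G_M$ be a row of $\Phi(B)$ belonging to $M$. Put $G_\emptyset=\tau^{-1}\sum_{i,j}G_{\{(i,j)\}}$. By (a), the congruence $G_M^TG_{M'}\equiv L(M\cup M')$ remains true when one or both sets are empty. The vectors

$$H_M=\bigl(L(M),\ G_M-L(M)G_\emptyset\bigr)$$

now have the required properties.

Finally, (5) gives $\langle B,B\rangle=\operatorname{tr}1=\tau^d$. The elements $x_\pi\otimes x_\rho$ are orthogonal and have length at least 1, so the coefficients of $B$ are bounded. All other operations above are explicit and have denominators at least 1. □

**2.c. Quadratic equations as formulas.** For a quadratic form $q$ in $\xi_0,\dots,\xi_k$ and a symmetric matrix $Z$, let $q[Z]$ be the result of replacing each $\xi_a\xi_b$ by $z_{ab}$.

THEOREM 2.3. *Let $q_1,\dots,q_m$ be quadratic forms with integer coefficients, and let $r\ge1$. Put $S=k+\sum_e(1+\|q_e\|)^2$. In time polynomial in $r$ and $S$, one can construct a formula $\psi$ with $O(r^8S)$ variables, satisfied by the zero assignment, and a variable $g$ of $\psi$, such that:*

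(a) *for every $x\in N_+(K(\psi))$, there is a positive semidefinite $Z$ with $z_{00}=x_g$ and $q_e[Z]=0$ for all $e$;*

(b) *if the forms have a common real zero $\xi$ with $\xi_0=1$ and $|\xi_a|\le1$ for all $a$, then $\psi\wedge g$ has an $r$-solution.*

*Proof.* Put $d=2r+5$, $D=c_0d^2$, and $\mu=D+2$. The absolute integer constant $c_0$ is chosen so that $D$ exceeds the degrees marked $O(d)$ or $O(d^2)$ below. Those degrees do not depend on $\mu$.

Take disjoint blocks of *base variables* $A_0=\{g\},A_1,\dots,A_k$, with $|A_a|=2\mu$ for $a\ge1$. Let $\sigma_a$ be the sum of the variables in $A_a$. Write

$$q_e(\sigma_0,\sigma_1-\mu\sigma_0,\dots,\sigma_k-\mu\sigma_0)=q_e^+(\sigma)-q_e^-(\sigma)$$

by separating the positive and negative coefficients and then adding $2d\sigma_0^2$ to both parts. Expand $q_e^+$ and $q_e^-$ as sums of products of two base variables, repeating terms as necessary. Index these terms by disjoint sets $I_e$ and $J_e$. Both sets have size $O(r^4(1+\|q_e\|))$.

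For each $e$, introduce variables $s_i$ $(i\in I_e)$ and $t_j$ $(j\in J_e)$ for the terms. The equation $s=ab$ is expressed by the clauses

$$\bar s\vee a,\qquad \bar s\vee b,\qquad s\vee\bar a\vee\bar b, \tag{6}$$

with repetitions deleted if $a=b$. Next introduce variables $p_{ij}$ $(i\in I_e,\ j\in J_e)$ and require

$$\sum_jp_{ij}=s_i,\qquad \sum_ip_{ij}=t_j. \tag{7}$$

Using new variables for the partial sums, break (7) into equations $u+v=w$. Express each of these by

$$\bar u\vee w,\qquad \bar v\vee w,\qquad \bar u\vee\bar v,\qquad u\vee v\vee\bar w. \tag{8}$$

This is $\psi$. It has the stated size, and every clause contains a negated variable.

(a) Let $x=Ye_0$ with $Y\in M_+(K(\psi))$. The inequalities of (6) give $y_{sa}=y_{ba}$ when applied to $Ye_a$, and $x_s=y_{sa}$ when applied to $Yf_a$. So $x_s=y_{ab}$.

The inequalities of (8) imply $x_u+x_v=x_w$ on both facets $x_u=0$ and $x_u=x_0$. By (1), this equation holds for $x$. Hence $x$ satisfies (7), and $\sum_ix_{s_i}=\sum_jx_{t_j}$ for each $e$.

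Let the rows of $T$ be the coefficient vectors of $\sigma_0,\sigma_1-\mu\sigma_0,\dots,\sigma_k-\mu\sigma_0$. The last equation says that $q_e[TYT^T]=0$. So $Z=TYT^T$ is as required.

(b) Put $\hat\sigma_0=1$ and $\hat\sigma_a=\mu+\xi_a$ for $a\ge1$. Let $\Lambda_0$ be the tensor product of evaluation at $g=1$ and the functionals of Lemma 2.1 with parameters $\hat\sigma_a$. It is $D$-positive, because Kronecker products of positive semidefinite matrices are positive semidefinite. Put $\tau_e=q_e^-(\hat\sigma)\ge2d$. Since $q_e(\xi)=0$, we also have $\tau_e=q_e^+(\hat\sigma)$. Lemma 2.1 therefore gives

$$\Lambda_0\bigl((q_e^\pm(\sigma)-\tau_e)f\bigr)=0\qquad(\deg f\le2D). \tag{9}$$

Let $L_e$ and $H_M^e$ be given by Lemma 2.2 for $I_e,J_e,\tau_e$, with each $s_i$ and $t_j$ replaced by its product of base variables. Under this substitution, $|s|$ and $|t|$ become $q_e^+(\sigma)$ and $q_e^-(\sigma)$.

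Let $\Omega$ be the set of 0–1 assignments to the base variables and the $p_{ij}$ in which, for each $e$, the $p_{ij}$ describe a matching. Reading the other variables as the products and partial sums they abbreviate, we make every variable of $\psi$ a 0–1 valued function on $\Omega$ of degree at most 2. It is thus enough to define $\Lambda$ on functions on $\Omega$. Each of these has a unique expression

$$f=\sum_{\mathbf M}c_{\mathbf M}\prod_e\prod_{(i,j)\in M_e}p_{ij},$$

where $\mathbf M=(M_e)$ runs over tuples of matchings and $c_{\mathbf M}$ is a polynomial in the base variables. Set

$$\Lambda(f)=\sum_{\mathbf M}\Lambda_0\Bigl(c_{\mathbf M}\prod_eL_e(M_e)\Bigr).$$

Then $\Lambda(1)=1$, and $\Lambda$ vanishes on all multiples of $1-g$.

Consider the clauses of $\psi$. All of them hold identically on $\Omega$, except those for the last addition in an equation (7). Let $\Gamma$ be such a clause, and let $\Delta$ be the difference of the two sides of that equation. On $\Omega$ we have $\Delta\in\{0,\pm1\}$, and $v_\Gamma=0$ wherever $\Delta=0$. So $v_\Gamma u=\Delta\cdot(\Delta v_\Gamma u)$. If $\deg u\le2r$, the second factor has degree at most $4r+8<2d$ on $\Omega$. Lemma 2.2(a) and (9), applied with multipliers of degree $O(d)$, give $\Lambda(v_\Gamma u)=0$.

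It remains to prove positivity. A polynomial $f$ of degree at most $r$ in the variables of $\psi$ has degree at most $d$ on $\Omega$, and

$$\Lambda(f^2)=\sum_{\mathbf M,\mathbf M'}\Lambda_0\Bigl(c_{\mathbf M}c_{\mathbf M'}\prod_eL_e(M_e\cup M'_e)\Bigr).$$

In each term, at most $2d$ of the sets $M_e\cup M'_e$ are nonempty. Replace the corresponding factors, one at a time, by $(H^e_{M_e})^TH^e_{M'_e}$. Each replacement adds multiples of $q_e^\pm(\sigma)-\tau_e$ with multipliers of degree $O(d^2)$. By (9), the value is unchanged. For every other $e$, both expressions equal 1. Hence

$$\Lambda(f^2)=\Lambda_0(F^TF),\qquad F=\sum_{\mathbf M}c_{\mathbf M}\bigotimes_eH^e_{M_e}.$$

Since $H^e_\emptyset$ is constant, the entries of $F$ have degree $O(d^2)$, regardless of $m$. So $\Lambda(f^2)\ge0$. □

**3. Lower bounds.**

**3.a. The reduction.** An instance of semidefinite feasibility asks for a positive semidefinite matrix $X$ with

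$$\sum_{a\le b}\alpha_{eab}X_{ab}=\beta_e\qquad(e=1,\dots,m), \tag{10}$$

where the data are integers written in binary. We use the following consequence of the bounds of Porkolab and Khachiyan [13]: a feasible instance has a solution with trace at most $2^{2^\ell}$, where $\ell$ is a fixed polynomial in the input length.

THEOREM 3.1. *Given an instance of semidefinite feasibility and $r\ge1$, one can construct, in time polynomial in its length and in $r$, a formula $\psi$ satisfied by the zero assignment and a variable $g$ such that:*

(a) *if the instance is infeasible, then $x_g=0$ on $N_+(K(\psi))$;*

(b) *if it is feasible, then $\psi\wedge g$ has an $(r+3)$-solution, and so $N_+^r(K(\psi))$ contains a vector with $x_g=x_0=1$.*

*Proof.* We may assume that all data in (10) have absolute value at most 2. Indeed, multiplication by an integer can be replaced by doublings and additions of auxiliary real variables, and each of these can be written as the difference of two new diagonal entries of $X$. Choose $\ell$ for the resulting instance.

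In the unknowns $\xi_0$, $\theta_0,\dots,\theta_\ell$, and the entries of a square matrix $V=(v_{ac})$, take the forms

$$4\theta_0^2-\xi_0^2,\qquad \theta_{j-1}^2-\theta_j\xi_0\quad(1\le j\le\ell), \tag{11}$$

$$\sum_{a\le b}\alpha_{eab}\sum_cv_{ac}v_{bc}-\beta_e\theta_\ell^2\quad(1\le e\le m). \tag{12}$$

Apply Theorem 2.3 with $r+3$ in place of $r$.

Suppose that $X$ solves the instance and has trace at most $2^{2^\ell}$. Put $\xi_0=1$, $\theta_j=2^{-2^j}$, and $V=\theta_\ell X^{1/2}$. This is a common zero with entries in $[-1,1]$. Together with Lemma 1.3, this proves (b).

Conversely, suppose that $x_g>0$ for some $x\in N_+(K(\psi))$, and take $Z$ from Theorem 2.3(a). The first form in (11) gives $Z(\theta_0,\theta_0)>0$. If $Z(\theta_{j-1},\theta_{j-1})>0$, then $Z(\theta_j,\xi_0)>0$, and so $Z(\theta_j,\theta_j)>0$ by semidefiniteness. Hence we can define

$$X_{ab}=\frac{\sum_cZ(v_{ac},v_{bc})}{Z(\theta_\ell,\theta_\ell)} .$$

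This matrix is a positive multiple of a sum of principal submatrices of $Z$, and it satisfies (10) by (12). So the instance is feasible. □

COROLLARY 3.2. *For each fixed $r\ge1$, deciding whether a formula $\psi$ has $N_+^r(K(\psi))\ne\{0\}$ is polynomially equivalent to semidefinite feasibility. For each fixed $r\ge4$, so is deciding whether it has an $r$-solution.*

*Proof.* Both questions are semidefinite programs of polynomial size. For the converse, use $\psi\wedge g$ from Theorem 3.1, and Lemma 1.3. □

**3.b. The second round.** Theorem 3.1 shows that the optimum over $N_+(K)$ is already hard to approximate. This says nothing about weak separation, which is trivial for a cone lying in a known hyperplane. One more round removes the degeneracy.

THEOREM 3.3. *Given an instance of semidefinite feasibility and $r\ge2$, one can construct, in time polynomial in its length and in $r$, a formula $\psi'$ with two distinguished variables $g,h$, together with satisfying assignments that affinely span the whole space, such that for $K=K(\psi')$:*

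(a) *if the instance is infeasible, then $x_g+x_h\le x_0$ on $N(N_+(K))$;*

(b) *if it is feasible, then $N_+^r(K)$ contains a vector with $x_g=x_h=x_0=1$.*

*Proof.* Start with $\psi$ from Theorem 3.1 and a new variable $h$. Replace each clause $\Gamma$ with at most two literals by $\Gamma\vee\bar h$. Replace each clause $\Gamma=\alpha\vee\beta\vee\gamma$ by

$$\alpha\vee\beta\vee z_\Gamma,\qquad \bar z_\Gamma\vee\gamma\vee\bar h,$$

where $z_\Gamma$ is new.

If $h=0$ and all $z_\Gamma=1$, the old variables may be chosen arbitrarily. Any single $z_\Gamma$ may then be changed to 0, provided its literal $\alpha$ is true. There is also a satisfying assignment with $h=1$: set the old variables to zero and put $z_\Gamma=\gamma$. From these assignments we read off an affine basis.

(a) Let $x=Ye_0$, with $Y\in M_+(K)$ and $x_h=x_0$. For each $i$, the vectors $Ye_i$ and $Yf_i$ lie in $Q$ and sum to $x$, so they too lie on the facet $x_h=x_0$. On this facet, the inequalities of $\psi'$ imply those of $\psi$; for a split clause, add its two inequalities. Therefore the principal submatrix of $Y$ indexed by 0 and the old variables belongs to $M_+(K(\psi))$, and $x_g=0$.

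Thus $x_g+x_h\le x_0$ holds on $N_+(K)\cap\{x_h=x_0\}$. It holds trivially where $x_h=0$. Now apply (1) to $N_+(K)$.

(b) The substitution $h=1$, $z_\Gamma=\gamma$ does not raise degrees, and it turns each clause of $\psi'$ into a clause of $\psi$ or a tautology. Composing it with the functional of Theorem 3.1(b) gives an $(r+3)$-solution of $\psi'$ with $\Lambda(g)=\Lambda(h)=1$. Lemma 1.3 finishes the proof. □

COROLLARY 3.4. *For each fixed $r\ge2$, weak separation for $N_+^r(K)$, with $K$ given by a list of rational inequalities, is equivalent to semidefinite feasibility under polynomial time Turing reductions. This remains true for cones of formulas supplied with satisfying assignments that affinely span the space.*

*Proof.* For $K$ as in Theorem 3.3, the body $N_+^r(K)\cap\{x_0\le1\}$ contains a known full-dimensional simplex with 0–1 vertices. Weak separation therefore lets us approximate the maximum of $x_g+x_h$ over it within $\frac13$ [5, Chap. 4]. This maximum is 2 or 1, according as the instance is feasible or not.

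Conversely, by (2) and (3), an oracle for semidefinite feasibility decides whether $N_+^r(K)$ contains a point lying in a given box and within a given distance of $x$. Bisect first on the distance and then on the coordinates. By Lemma 1.2, this approximates the nearest point and solves weak separation. □

*Remark.* The formula $\psi'$ has $n\le r^8P$ variables, where $P$ is polynomial in the input length. Taking $r\ge P$ shows that the gap in Theorem 3.3 persists through $n^{1/9}$ rounds.

**3.c. The size of certificates.** A *certificate of order $r$* for a formula is an identity on the 0–1 cube of the form

$$-1=\sum_jf_j^2+\sum_\Gamma v_\Gamma u_\Gamma,\qquad \deg f_j\le r,\quad \deg u_\Gamma\le2r. \tag{13}$$

Its *weight* is $\sum\|f_j\|^2+\sum\|u_\Gamma\|$.

A formula without an $r$-solution has such a certificate. Indeed, for monomials $a,b$ of degree at most $r$, we have $2\pm2ab=(a\pm b)^2+(1-a)^2+(1-b)^2$. So 1 lies in the relative interior of the cone of right-hand sides in (13). If this cone missed $-1$, a separating functional would, after scaling, be an $r$-solution.

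THEOREM 3.5. *For each fixed $r\ge4$, there are $c>0$ and formulas with an arbitrarily large number $n$ of variables whose cones satisfy $N_+(K)=\{0\}$, which have certificates of order $r$, and all of whose certificates of order $r$ have weight at least $2^{2^{cn}}$.*

*Proof.* Apply Theorem 2.3 to the forms (11) and the further form $\theta_\ell^2$, and add the clause $g$. For fixed $r$, we have $n=O(\ell)$. As in Theorem 3.1, $z_{00}>0$ would force $Z(\theta_\ell,\theta_\ell)>0$. So $N_+(K)=\{0\}$, and a certificate exists by Lemma 1.3.

The point $\xi_0=1$, $\theta_j=2^{-2^j}$ is a zero of every form except the last, whose value is $\varepsilon=2^{-2^{\ell+1}}$. Construct $\Lambda$ from this point as in Theorem 2.3(b), with $\tau_e=q_e^-(\hat\sigma)$. The only change is that, for the last form and the sign $+$, the right side of (9) becomes $\varepsilon\Lambda_0(f)$. This has absolute value at most $\varepsilon\|f\|$, since a $D$-positive functional is bounded by 1 on monomials of degree at most $2D$, by the Cauchy–Schwarz inequality.

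The numbers $|I_e|$, $|J_e|$, and $\tau_e$ are now bounded in terms of $r$. For each monomial, or pair of monomials, the proof of Theorem 2.3(b) uses (9) a bounded number of times. By Lemma 2.2, the multipliers have bounded norm. Hence, with $c'$ depending only on $r$,

$$\Lambda(f_j^2)\ge-c'\varepsilon\|f_j\|^2,\qquad |\Lambda(v_\Gamma u_\Gamma)|\le c'\varepsilon\|u_\Gamma\| .$$

Applying $\Lambda$ to (13) shows that the weight is at least $1/(c'\varepsilon)$. □

**4. Polynomial time algorithms.** Call $K$ *well described* if it is a rational polyhedral cone, given by a strong separation oracle and a bound on the encoding length of each inequality in some description. Running times may depend polynomially on this bound.

Over a polytope given in this way, one can optimize linear functions exactly and find the affine hull and a relative interior point [5, Chap. 6]. Consequently, one can approximately minimize an efficiently computable convex Lipschitz function over it, in time polynomial in the logarithms of the Lipschitz constant and of the inverse error [5, § 4.3].

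**4.a. The first round, and monotone cones.** The following criterion is in the spirit of those in [3] and [15].

LEMMA 4.1. *Let $K$ be well described, let $r$ be fixed, and let a rational $\delta>0$ be given. Suppose that (2), (3) has a solution $(\bar x^w,\bar Y^w)$ with $\bar x_0^\emptyset=1$ such that, for each $w$:*

(i) *every nonzero eigenvalue of $\bar Y^w$ is at least $\delta$;*

(ii) *the range of $\bar Y^w$ contains that of $Y^w$ for every solution of (2).*

*Then weak separation for $N_+^r(K)$ is solvable in polynomial time, with $\delta$ counted as part of the input. The solution itself need not be known.*

*Proof.* Let $p$ be the point of $N_+^r(K)$ nearest to the query $x$; note that $|p|\le|x|$. For a solution of (2), let $\nu\ge0$ be the least number making all $Y^w+\nu I$ positive semidefinite. Adding $\nu/\delta$ times the barred solution produces a solution of (2), (3). So some $y\in N_+^r(K)$ has $|y-x^\emptyset|\le\kappa\nu$, where $\kappa=(n+1)/\delta$.

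Minimize the convex function $|x-x^\emptyset|+2\kappa\nu$, within an error $\eta$, over the polytope given by (2) and $x_0^\emptyset\le\sum_i|x_i|$. This function is at least $|x-y|+\kappa\nu$, and its minimum is $|x-p|$. At the point found, therefore, $\kappa\nu\le\eta$ and $|x-y|\le|x-p|+\eta$. By Lemma 1.2,

$$|x^\emptyset-p|\le\eta+\sqrt{2|x|\eta+\eta^2},$$

and a suitable $\eta$ of polynomial encoding length gives weak separation. □

A cone is *down-monotone* if it is closed under decreasing any of $x_1,\dots,x_n$ toward zero.

THEOREM 4.2. *Let $K$ be well described.*

(a) *Weak separation for $N_+(K)$ is solvable in polynomial time.*

(b) *If $K$ is down-monotone, the same holds for $N_+^r(K)$, for each fixed $r$.*

*Proof.* (a) We may assume that $M(K)\ne\{0\}$, which can be tested. Put $\delta=\varepsilon^2/(2n+2)$ and

$$\varphi(Z)=\max\{\operatorname{tr}(ZY):Y\in M(K),\ y_{00}=1\}.$$

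The positive semidefinite matrices of trace 1 contain a known ball in their affine hull. So we can find a rational $Z$ among them that minimizes $\varphi$ within $\delta$.

If $\varphi(Z)>2\delta$, the minimum exceeds $\delta$. By the minimax theorem, some $Y\in M(K)$ with $y_{00}=1$ has all eigenvalues at least $\delta$, and Lemma 4.1 applies.

Otherwise, choose $j$ with $z_{jj}\ge1/(n+1)$, and put $a=Ze_j/z_{jj}$. Then $|a|\ge1$, and $Z-z_{jj}aa^T$ is positive semidefinite. For $Y\in M_+(K)$ with $y_{00}=1$, it follows that

$$(a^TYe_0)^2\le a^TYa\le(n+1)\varphi(Z)\le\varepsilon^2 .$$

So both vectors $\pm a+\varepsilon e_0$ lie in $N_+(K)^*$. Return whichever of $\pm a$ has nonpositive inner product with $x$.

(b) We may assume that $K\ne\{0\}$, so that $e_0\in K$. Let the barred solution be the average of the 0–1 solutions of (2), (3) arising from all nonzero 0–1 vectors of $K$. Each $\bar Y^w$ is an integer matrix with entries at most $2^n$, divided by a number at most $2^n$. The product of the nonzero eigenvalues of a positive semidefinite integer matrix is at least 1. Hence (i) holds with $\delta=((n+1)2^n)^{-n-1}$.

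For (ii), let $w$ contain the letters $e_i$ $(i\in S)$ and $f_i$ $(i\in T)$, and put $v=e_0+\sum_{i\in S}e_i$. By induction on $|w|$, in any solution of (2) all columns of $Y^w$ lie in the face

$$F=\{x\in K: x_i=x_0\ (i\in S),\ x_i=0\ (i\in T)\}.$$

If $v\notin F$, then $F=\{0\}$ by monotonicity, and $Y^w=0$. Suppose that $v\in F$. If $j\notin S\cup\{0\}$ and $Y^we_j\ne0$, then $v+e_j\in F$, again by monotonicity. Since $Y^w$ is symmetric, its columns therefore lie in the span of $v$ and those vectors $v+e_j$ that belong to $F$. All of these are in the range of $\bar Y^w$. □

Part (a) shows that Corollary 3.4 cannot be extended to $r=1$ unless semidefinite feasibility is in P. Part (b) applies to fractional stable set cones, and so confirms the assertion of [10, Theorem 2.1] about $N_+^r(G)$.

**4.b. Bounding the 0–1 optimum.** Often one does not need the optimum of the relaxation, but only a point of it that is at least as good as every 0–1 solution. This weaker task escapes the lower bounds of § 3. The proof adapts the method of [5, Chap. 6] for polyhedra that are not full-dimensional.

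THEOREM 4.3. *Fix $r$. Given a strong separation oracle for $K$ and an integer vector $c$, one can, in oracle-polynomial time, either establish that $K$ contains no nonzero 0–1 vector, or find $x\in N_+^r(K)$ with $x_0=1$ such that $c^Tx\ge c^Tv$ for every nonzero 0–1 vector $v\in K$.*

*Proof.* For an integer $\gamma$, let $C\subseteq[0,1]^D$ be the solution set of (2), (3), $x_0^\emptyset=1$, and $c^Tx^\emptyset\ge\gamma$. Here $D=n^{O(r)}$, and $C$ has a strong separation oracle. By bisection on $\gamma$, it suffices to find a point of $C$ or establish that $C$ has no 0–1 point.

Maintain a system of integer equations satisfied by all 0–1 points of $C$; initially it is empty. If it has at most one solution, we finish by inspection. Otherwise, parametrize its solution space $A$ by a subset $z$ of the coordinates. Put $R=2^{(D+1)^2}(2D+4)^{D+1}$.

In polynomial time, the ellipsoid method either finds a point of $C\cap A$ or confines this set to a slab $|a^Tz-\beta|\le1/(2R)$ with $\max|a_i|=1$. We may assume that $|\beta|\le D+1$, since otherwise the slab misses the cube. Simultaneous diophantine approximation [5, Theorem 5.3.19] gives an integer $1\le q\le R$ and an integer vector $(b,b_0)$ within $1/(2D+4)$ of $q(a,\beta)$ in every coordinate.

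Then $b\ne0$, and every 0–1 point of the slab satisfies $|b^Tz-b_0|<1$. So we may add the equation $b^Tz=b_0$. Its encoding length is bounded by a fixed polynomial in $D$, and it lowers the dimension of $A$. The process ends after at most $D$ such steps. □

In particular, whenever $N_+^r(K)$ is the cone spanned by the 0–1 vectors of $K$, for fixed $r$, a strong separation oracle suffices to compute the 0–1 optimum in polynomial time.
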